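# Which weights can be treated as fixed? Validity of residualized intervals characterizes entropy balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** After weighting, a convenient standard error comes from a weighted regression of the outcome on treatment, covariates, and their interaction. This "residualized" standard error ignores how the weights were produced. For which weighting methods is that safe? Does the answer depend on the estimand or the resampling framework? For the population effect on the treated, we answer the first question among all smooth weighting rules, with no model or objective function assumed. Entropy balancing is the only exactly balancing rule whose intervals never undercover. A sharp, dimension-free inequality bounds the worst-case error of any other such rule from below. If exact balance is not required, the valid rules form a one-parameter family, the $(1-\kappa)$th powers of Cressie–Read weights of order $\kappa$. This holds even if validity is demanded only where the estimate is consistent. We then classify dispersion penalties under each framework. Model-based inference allows every penalty. Design-based inference for the average effect allows exactly a Bose–Einstein family joining entropy balancing to empirical likelihood. Superpopulation inference allows only entropy. In an example with correctly specified minimum-variance weights and no treatment effect, nominal 95% intervals have limiting coverage of 51%.

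## 1 Introduction

Investigators who adjust for covariates by weighting usually compute the weights with one program and pass them to another for inference. The second program sees the values of the weights, but not how they would have changed in a different sample. Hartman, Hazlett, and Sadeghpour (2025; hereafter HHS) argue that this is enough, provided the second step is a weighted version of the interacted regression of Lin (2013). They recommend its heteroskedasticity-robust (HC0) standard error, with a simple correction for population estimands. The recommendation covers the average treatment effect (ATE) and the effect on the treated (ATT), three resampling frameworks, and weights of almost any origin.

We hold their standard error fixed and treat the weighting method as the unknown. Which methods make it valid? The superpopulation derivation in HHS uses the true inverse propensity weights and then substitutes consistent estimates. That substitution can add a first-order term. We show that requiring this term to be harmless imposes a system of differential equations on the map from data to weights, and we solve the system. In short, among smooth balancing methods, the recommendation is valid for the population ATT for entropy balancing (Hainmueller, 2012) and for nothing else. Allowing conservative intervals does not enlarge the class.

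Sufficient conditions of this kind are well established. Survey statisticians linearize calibration estimators (Deville & Särndal, 1992) using a regression weighted by the derivative of the calibration function, which equals the final weight under raking (Demnati & Rao, 2004; Kott, 2006; D'Arrigo & Skinner, 2010). Pairing balancing weights with such a regression also underlies the doubly robust inference of Vermeulen and Vansteelandt (2015), Tan (2020), and Sant'Anna and Zhao (2020); see also Zhao and Percival (2017). The validity of entropy balancing, and the easy direction of our Theorem 2, follow from these ideas. Słoczyński, Uysal, and Wooldridge (2025) show that exact balance makes weighting and weighted regression agree as point estimates for any link. On the negative side, Reifeis and Hudgens (2022) show that the unresidualized standard error can be too small for the ATT under propensity weighting, and Morita et al. (2026) extend this to Cox models.

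Each of these papers starts from a specified family of weights. To our knowledge, the converse over all smooth rules, its quantitative form, and the design-based classification are new. Entropy and power divergences also have axiomatic characterizations (Shore & Johnson, 1980; Csiszár, 1991). Those rest on logical consistency requirements for a selection rule, while ours rests on the coverage of a confidence interval.

## 2 Background

### 2.1 Notation and assumptions

We observe a binary treatment $Z$, covariates $X$, and an outcome $Y=Y(Z)$ on $n$ units, of which $n_t$ are treated and $n_c$ are controls. Potential outcomes are bounded and independent of $Z$ given $X$, and $0<e(X)=\Pr(Z=1\mid X)<1$. Let $\rho=\rho_1=\Pr(Z=1)$ and $\rho_0=1-\rho$, and let $\mathbb E_z$ denote expectation given $Z=z$.

The covariates take values in a finite set $\mathcal X$ with $N$ points. Finiteness strengthens our negative results, since a method that is valid in general must be valid for discrete covariates. Our positive results use only the form of the influence function, so they extend to other covariates whenever the usual M-estimation expansion holds.

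The investigator chooses features $\phi:\mathcal X\to\mathbb R^d$. Let $G=(1,\phi^\top)^\top$ have linearly independent components, and let $\mathcal L$ be their span. Write $p$ and $q$ for the distributions of $X$ among the treated and the controls. Both lie in $\Delta$, the set of strictly positive distributions on $\mathcal X$, and $\mathbb E_p,\mathbb E_q$ denote averages under them.

### 2.2 Weighting methods

Weights are positive and scaled to have mean one within each arm.

**Balancing with a dispersion penalty.** Let $f$ be three times continuously differentiable on $(0,\infty)$ with $f''>0$. The weights $w_z$ for arm $z$ minimize $\mathbb E_z[f(w)]$ subject to a balance constraint. For the ATE the constraint is $\mathbb E_z[wG]=\mathbb E[G]$ in both arms. For the ATT only the controls are weighted, subject to $\mathbb E_0[wG]=\mathbb E_1[G]$. Sample weights solve the empirical version.

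We consider laws under which the solution is strictly positive. It is then characterized by balance together with $f'(w_z)\in\mathcal L$. The penalty matters through

$$v(t)=1/f''(t).$$

Up to scale, $v(t)=t$ gives entropy balancing, $v(t)=t^2$ gives empirical likelihood, and $v(t)=1$ gives minimum-variance weights (Zubizarreta, 2015, with zero tolerance).

**Effect estimator and residualized variance.** Following HHS, $\hat\tau$ is the coefficient on $Z$ in the weighted regression of $Y$ on $Z$, the centered features, and their interaction. The reported variance is the HC0 variance of that coefficient. For population estimands one adds $\hat\gamma^\top\hat S\hat\gamma/n$ (ATE) or $\hat\gamma^\top\hat S_1\hat\gamma/n_t$ (ATT). Here $\hat\gamma$ contains the interaction coefficients, and $\hat S$ and $\hat S_1$ are the feature covariances in the full sample and among the treated. We write $V_{\rm res}$ for the probability limit of $n$ times the reported variance.

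For the ATT with control weights $w$, the regression is itself a weighted comparison. Its *implied weights* (Chattopadhyay & Zubizarreta, 2023) are

$$a=w\ell,\qquad \ell=G^\top\,\mathbb E_q[wGG^\top]^{-1}\,\mathbb E_p[G]\in\mathcal L. \tag{1}$$

They are the unique element of $w\mathcal L$ satisfying $\mathbb E_q[aG]=\mathbb E_p[G]$. In particular, $w$ balances exactly if and only if $\ell=1$.

**General rules for the ATT.** A *weighting rule* is any map $(\rho,p,q)\mapsto w\in(0,\infty)^{\mathcal X}$ with $\mathbb E_q[w]=1$, evaluated in practice at the empirical frequencies. It may use the entire covariate distribution of both arms, but not the outcomes.

**Assumption 1** (*Smooth rule*). The rule is twice continuously differentiable on an open set $\mathcal D\subset(0,1)\times\Delta\times\Delta$. This set contains every point $(\rho,q,q)$, and each slice $\{p:(\rho,p,q)\in\mathcal D\}$ is connected. The rule returns $w=1$ when $p=q$, and $\ell>0$ on $\mathcal D$.

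Thus arms that already have identical covariate distributions are left unweighted. The condition $\ell>0$ says that the regression does not extrapolate. It is automatic for balancing rules, and for other rules it can be arranged by shrinking $\mathcal D$. The assumption covers all the penalties above, logit and probit propensity weights, ridge-penalized entropy balancing, and poststratification.

## 3 Resampling frameworks: What must the standard error cover?

The estimate is a smooth function of cell counts and cell outcome totals. Let $\psi$ be its influence function. The delta method and the Lindeberg central limit theorem give a normal limit in each framework of HHS. The asymptotic variances, scaled by $n$, are as follows.

- **Superpopulation.** Units are independent draws, and $V_{SP}=\operatorname{Var}(\psi)$. The estimands are the population effects, PATE and PATT.
- **Design-based.** Covariates and uniformly bounded potential outcomes are fixed, with a convergent empirical distribution. Treatments are independent Bernoulli draws with probabilities $e(X_i)$. Then $V_{DB}=\mathbb E\operatorname{Var}\{\psi\mid X,Y(0),Y(1)\}$. The estimands are the sample average effect (SATE) and the SATT of HHS, which averages the effect among the treated over assignments.
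- **Model-based.** Covariates and treatments are fixed, with convergent frequencies, and outcomes are redrawn independently. Then $V_{MB}=\mathbb E\operatorname{Var}(\psi\mid X,Z)$.

In each case the normal limit is centered at the estimator evaluated at the expected counts and totals. We assess coverage of this center, which separates errors in the standard error from bias in the estimate. The center is the PATE, PATT, or SATE when, for example, the weights computed from the expected counts are the true inverse probability weights for that estimand.

If $V$ is the relevant variance, a nominal 95% interval has limiting coverage

$$2\Phi\big(1.96\sqrt{V_{\rm res}/V}\big)-1. \tag{2}$$

We call residualization *valid* if $V\le V_{\rm res}$ for every law under consideration, and *exact* if equality always holds.

## 4 Characterizing the valid weights

### 4.1 Overview of the argument

We begin with the PATT. Let $\beta$ be the limiting coefficient vector of the weighted regression among controls. Put $R=Y-G^\top\beta$ in both arms, and let $r(x)=\mathbb E_0[R\mid X=x]$ be the part of the control regression function that the features miss.

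Suppose $(\rho,p,q)$ moves in direction $(\dot\rho,\dot p,\dot q)$ and the weights respond with derivative $\dot w$. Define a scalar $\delta_\rho$ and functions $\delta_1,\delta_0$ by

$$\mathbb E_q[\ell r\dot w]=\delta_\rho\dot\rho+\sum_x\delta_1(x)\dot p(x)+\sum_x\delta_0(x)\dot q(x),\qquad \mathbb E_p[\delta_1]=\mathbb E_q[\delta_0]=0. \tag{3}$$

Appendix A1 shows that

$$V_{SP}=\frac{\operatorname{Var}_1(R-\delta_1)}{\rho}+\frac{\mathbb E_0[(aR+\delta_0)^2]}{1-\rho}+\rho(1-\rho)\delta_\rho^2,
\qquad
V_{\rm res}=\frac{\operatorname{Var}_1(R)}{\rho}+\frac{\mathbb E_0[a^2R^2]}{1-\rho}. \tag{4}$$

When the control outcome model is linear, $r=0$ and the two agree for every rule. Otherwise, note that $\delta_1$ does not depend on the treated outcomes. If it is nonzero, some treated outcomes are negatively correlated with it strongly enough to cause undercoverage. Validity therefore restricts the derivative of the rule at every point. The results below integrate that restriction.

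### 4.2 Exact balancing rules

We measure the distance of balancing weights from entropy balancing by

$$s^2=\min_{h\in\mathcal L}\mathbb E_q[(\log w-h)^2].$$

This is the residual variance from an ordinary regression of the log weights on the features among controls. It is zero exactly for entropy balancing. Recall also that a path $p_t$ in $\Delta$ has Fisher–Rao length $\int\{\sum_x\dot p_t(x)^2/p_t(x)\}^{1/2}dt$.

**Theorem 1.** *Let an exactly balancing rule satisfy Assumption 1, and fix $(\rho,p,q)\in\mathcal D$ with $p\ne q$. Take a smooth path from $q$ to $p$ within the slice, of length $D$. Let $C\le\infty$ be the smallest constant such that $V_{SP}\le C\,V_{\rm res}$ for every outcome distribution at every point of the path. Then*

$$C\ \ge\ 1+\frac{1-\rho}{\rho}\,\frac{s^2}{D^2}. \tag{5}$$

*If $N>d+1$, the factor $(1-\rho)/\rho$ cannot be increased for any $\rho$.*

*Consequently, residualization is valid for the PATT if and only if the rule is entropy balancing, in which case it is exact. For any other balancing rule that depends only on $(p,q)$, the infimum of limiting coverage is zero.*

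The proof is in Appendix A2. For a rule defined on the whole simplex, the shortest path has length $2\arccos\sum_x\sqrt{p(x)q(x)}<\pi$. At the empirical frequencies, (5) then gives

$$C\ge 1+\frac{n_c}{n_t}\,\frac{s^2}{\pi^2},$$

whatever the number of covariates. A single set of weights thus certifies a worst-case failure of the rule that produced it, even if the rule is otherwise unknown. For example, suppose there are twenty controls per treated unit and $s=0.5$. Then for some law on the path, the true variance exceeds the reported variance by at least 50%.

### 4.3 Rules that need not balance

Theorem 1 leaves two gaps. It excludes rules that balance only approximately, such as most propensity weights. It also ranges over laws under which the estimate may be biased, whereas HHS mainly assume consistency. We close both gaps when the covariates are sufficiently varied.

**Assumption 2** (*Rich covariates*). We have $d\ge2$ and $N\ge 3d+7$, and the products $G_jG_k$, $j\le k$, are linearly independent on $\mathcal X$.

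The last condition says that the feature vectors do not all lie on one quadric. Any finite set of feature vectors can be enlarged to satisfy it.

Let $B_\kappa(t)=(t^\kappa-1)/\kappa$, with $B_0=\log$. The Cressie–Read weights $a_\kappa$ (after Cressie & Read, 1984) are the balancing weights for the penalty with $f'=B_\kappa$. Where they exist, define the *power rule* of order $\kappa$ by

$$w=a_\kappa^{\,1-\kappa}\big/\,\mathbb E_q[a_\kappa^{\,1-\kappa}]. \tag{6}$$

**Theorem 2.** *Under Assumptions 1 and 2, the following are equivalent for laws with $(\rho,p,q)\in\mathcal D$.*

1. *$V_{SP}\le V_{\rm res}$ whenever both $\hat\tau$ and the weighted difference-in-means are consistent for the PATT.*
2. *$V_{SP}=V_{\rm res}$ for every law.*
3. *There is a constant $\kappa\in\mathbb R$ such that the rule is (6) throughout $\mathcal D$.*

The proof is in Appendix A3. No penalty or parametric form is assumed. The power family arises because mixed partial derivatives of the rule must agree.

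Order $\kappa=0$ is entropy balancing. Order $\kappa=1$ is unweighted regression, and order $\kappa=-1$ weights the regression by squared empirical likelihood weights. The order cannot be tuned smoothly to the covariate data, even using the controls alone.

Under (6), $\ell$ is proportional to $a_\kappa^\kappa$. If the feature means differ between arms, $a_\kappa$ is not constant, so $\ell=1$ forces $\kappa=0$. This gives the following.

**Corollary.** *Under Assumptions 1 and 2, suppose a rule satisfies statement 1 and balances exactly at even one point with $\mathbb E_p[\phi]\neq\mathbb E_q[\phi]$. Then it is entropy balancing throughout $\mathcal D$.*

The true odds weights $p/q$ balance exactly. The corollary therefore covers every smooth propensity method that recovers the truth under at least one such law. Among these methods, only entropy balancing is valid.

An investigator might instead be willing to assume that the propensity model is correct. That assumption rescues exactly one link.

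**Proposition.** *Fit $e(X)=H(G^\top\lambda)$ by maximum likelihood, where $H:\mathbb R\to(0,1)$ is smooth with $H'>0$, and use normalized odds weights. Residualization is valid for the PATT under all correctly specified laws, for all choices of $\mathcal X$ and $\phi$, if and only if $\operatorname{logit}H$ is affine.*

### 4.4 Dispersion penalties under each framework

For other estimands and frameworks, a discrepancy in the variance can be uniformly conservative, so the valid class can be larger. In the next result, validity is required for all $\mathcal X$, all $\phi$, and all laws.

**Theorem 3.** *For balancing weights with penalty $f$, residualization is valid exactly in the following cases.*

| Framework and estimand | Valid penalties |
|---|---|
| Model-based ATE or ATT | all |
| Design-based SATE | $v(t)=c_1t+c_2t^2$ with $c_1,c_2\ge0$ |
| PATE | $v(t)=c_1t$ |
| PATT | $v(t)=c_1t$ |
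| Design-based SATT | none |

*Every excluded penalty fails under a law for which the estimate is consistent. For the SATE, it fails with correctly specified weights in both arms and no treatment effect. For the PATT, its infimum coverage is zero even among laws with correctly specified weights.*

The first row is the model-based conclusion of HHS. The proof of the theorem is in Appendix A4.

The design-based family has entropy balancing and empirical likelihood as its endpoints. Its other members are, up to scale and affine terms, the Bose–Einstein entropies

$$f(t)=t\log t-(t+c)\log(t+c),\qquad w=\frac{c}{\exp(G^\top\lambda)-1},\qquad c=c_1/c_2.$$

At the empirical likelihood endpoint, the weights implicitly perform the regression that minimizes the variance bound. This resembles the intrinsic efficiency property in Tan (2010). The theorem shows that mixing this regression with the reported one is the only way to stay conservative. In particular, the Hellinger penalty, with $v(t)=t^{3/2}$, is not valid, although it lies between the two endpoints in the Cressie–Read family.

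The last row has a separate cause. The treated feature means vary across assignments, and HC0 does not reflect that variation. For entropy balancing, adding the PATT correction restores validity, because $V_{DB}\le V_{SP}$.

## 5 Numerical evidence

### 5.1 Data generating process

Let $U\sim\text{Bernoulli}(1/2)$, and let $S=\pm1$ be an independent fair sign. The features are $(U,S)$, the propensity score is $0.2+0.6U$, and $Y(0)=SU$. Overlap is good, and every penalty is correctly specified. All penalties therefore have the same limiting weights and the same $V_{\rm res}$, but their true variances differ.

The formulas in Appendix A1 can be evaluated by hand. For the ATT, the control weights are $1/4$ at $U=0$ and $4$ at $U=1$. The slope $b$ on $S$ in the $v(w)$-weighted control regression is $1/5$ for minimum variance, $4/5$ for entropy, and $64/65$ for empirical likelihood. With $Q(b)=3.2(1-b)^2+0.05b^2$,

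$$\frac{V_{SP}}{V_{\rm res}}=\frac{0.16+(b-0.8)^2+Q(b)}{0.32}\ \text{ if }Y(1)=Y(0),\qquad \frac{V_{SP}}{V_{\rm res}}=\frac{b^2+Q(b)}{0.8}\ \text{ if }Y(1)=0.$$

For the SATE with $Y(1)=Y(0)$, the corresponding treated slopes are $b_1=0.8,\ 0.5,\ 0.2$, and $V_{DB}/V_{\rm res}=(0.4+1.2b_1)^2$.

### 5.2 Results

The table reports $V/V_{\rm res}$, with the coverage (2) in parentheses. These are limiting values, not simulation estimates.

| Penalty | PATT, $Y(1)=Y(0)$ | PATT, $Y(1)=0$ | SATE, $Y(1)=Y(0)$ |
|---|---|---|---|
| Minimum variance | 8.03 (51.1%) | 2.61 (77.5%) | 1.85 (85.0%) |
| Entropy | 1 (95.0%) | 1 (95.0%) | 1 (95.0%) |
| Empirical likelihood | 0.76 (97.5%) | 1.27 (91.8%) | 0.41 (99.8%) |

The outcomes here are noiseless. Adding independent noise would move each ratio toward one.

These findings are compatible with the good coverage reported by HHS. The only dispersion penalty in their simulations is entropy. Their probit index has standard deviation about 0.36. Within two standard deviations of its mean, the slope of $\operatorname{logit}\Phi$ ranges only from about 1.60 to 1.71, so their link is nearly logistic.

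## 6 Discussion

Whether uncertainty in the weights can be ignored depends on how the weights respond to the data. Knowing that they converge to the correct values does not settle the matter. Investigators who use entropy balancing can rely on residualized intervals without a correct outcome model, provided they also apply the correction for the design-based SATT. With another penalty, the known remedy is to residualize with regression weights $v(w)$ and use the influence functions (A2) or (A3). Our results show that, for population estimands, entropy is the only penalty for which this extra step can always be skipped.

Several limits remain. The asymptotics are pointwise, with a fixed number of features. Smoothness excludes matching and rules at the points where an inequality constraint becomes active. Our PATE counterexamples have consistent estimates but misspecified weights.

Finally, Theorem 1 has no direct analog for the PATE, because poststratification is valid there. If $r_z$ is the part of arm $z$'s regression function that the features miss, poststratification has

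$$V_{\rm res}-V_{SP}=\mathbb E\left[\frac{r_1^2}{e}+\frac{r_0^2}{1-e}-(r_1-r_0)^2\right]\ge0.$$

We have not classified the valid PATE rules beyond dispersion penalties.

# Appendix

Throughout, $u=\log w$. The symbols $\xi,\eta$ denote fixed vectors in $\mathbb R^{\mathcal X}$ whose entries sum to zero. The operator $\partial_\xi$ differentiates with respect to $p$ in direction $\xi$, holding $(\rho,q)$ fixed. Hats on expectations denote sample means.

## A1 Linearization

### A1.1 General rules for the ATT

The sample implied weights $\hat a=\hat w\hat\ell$ balance $G$ exactly, so

$$\hat\tau=\hat{\mathbb E}_1[R]-\hat{\mathbb E}_0[\hat w\hat\ell R].$$

The population normal equations are $\mathbb E_0[wGR]=0$, and smoothness gives $\hat w-w=O_p(n^{-1/2})$. Hence

$$\hat{\mathbb E}_0[\hat wGR]=\hat{\mathbb E}_0[wGR]+\mathbb E_q[(\hat w-w)Gr]+o_p(n^{-1/2})=O_p(n^{-1/2}).$$

We may therefore replace $\hat\ell$ by $\ell$ at a cost of $o_p(n^{-1/2})$. Expanding $\hat w-w$ and applying (3) gives

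$$\psi=\frac Z\rho\{R-\mathbb E_1[R]-\delta_1(X)\}-\frac{1-Z}{1-\rho}\{a(X)R+\delta_0(X)\}-\delta_\rho(Z-\rho). \tag{A1}$$

The first two terms have disjoint supports and mean zero given $Z$. All three terms are thus uncorrelated, which gives $V_{SP}$ in (4).

A weighted least squares coefficient $\sum_ic_iY_i$ has HC0 variance $\sum_ic_i^2\hat\epsilon_i^2$. Here $c_i=1/n_t$ for treated units and $c_i=-\hat a(X_i)/n_c$ for controls. Among the treated, $R$ is the sum of a constant, $\phi^\top\gamma$, and the treated regression residual, and the last two are uncorrelated. The treated HC0 term and the correction, multiplied by $n$, therefore converge together to $\operatorname{Var}_1(R)/\rho$. The control term converges to $\mathbb E_0[a^2R^2]/(1-\rho)$. This proves (4).

Since $\mathbb E_q[wGr]=0$, we obtain an *exactness criterion*. If $\ell\dot w\in w\mathcal L$ in every direction, then (3) vanishes and $V_{SP}=V_{\rm res}$.

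### A1.2 Dispersion penalties

This is the standard calibration linearization. Let $m_z$ and $\tilde m_z$ be the least squares fits of $Y$ on $G$ in arm $z$, with weights $w_z$ and $v(w_z)$ respectively. Define

$$R_z=Y(z)-m_z,\qquad \tilde R_z=Y(z)-\tilde m_z,\qquad \zeta_z=\frac{w_z\tilde R_z-\mathbb E_z[w_z\tilde R_z]}{\rho_z}.$$

Write $f'(w_z)=G^\top\lambda_z$. The balance equations have nonsingular Jacobian $\mathbb E_z[v(w_z)GG^\top]$ in $\lambda_z$. By the implicit function theorem,

$$\hat w_z-w_z=v(w_z)G^\top(\hat\lambda_z-\lambda_z)+o_p(n^{-1/2}),\qquad \hat\lambda_z-\lambda_z=O_p(n^{-1/2}).$$

Because $\mathbb E_z[v(w_z)G\tilde R_z]=0$, we have $\hat{\mathbb E}_z[\hat w_z\tilde R_z]=\hat{\mathbb E}_z[w_z\tilde R_z]+o_p(n^{-1/2})$. Exact balance replaces $\hat{\mathbb E}_z[\hat w_z\tilde m_z]$ by the mean of $\tilde m_z$ in the target sample. Therefore

$$\psi_{ATE}=Z\zeta_1-(1-Z)\zeta_0+(\tilde m_1-\tilde m_0)-\mathbb E[\tilde m_1-\tilde m_0], \tag{A2}$$

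$$\psi_{ATT}=\frac Z\rho\{Y-\tilde m_0-\mathbb E_1[Y-\tilde m_0]\}-(1-Z)\zeta_0. \tag{A3}$$

For the ATE, $n$ times the HC0 variance converges to

$$V_{HC}=\sum_z\mathbb E_z[w_z^2R_z^2]/\rho_z. \tag{A4}$$

The superpopulation correction adds $\operatorname{Var}(m_1-m_0)$.

## A2 Proof of Theorem 1

**The inequality.** Assume $C<\infty$. Taking $Y(0)=0$ and nonconstant $Y(1)$ shows that $C\ge1$.

Fix a point $p'$ of the path and a function $r$ with $\mathbb E_q[wGr]=0$. Set $Y(0)=r(X)$. This makes $\beta=0$ and determines $\delta_1$. Then set $Y(1)=-K\delta_1(X)$. Write $A=\mathbb E_{p'}[\delta_1^2]$ and $M=\mathbb E_q[w^2r^2]$. For any $C'>C$, (4) gives

$$\frac{(K+1)^2A}{\rho}\le V_{SP}\le C'\left\{\frac{K^2A}{\rho}+\frac{M}{1-\rho}\right\}.$$

Choose $K=1/(C'-1)$, so that $(K+1)^2-C'K^2=C'/(C'-1)$. Letting $C'\downarrow C$ yields

$$A\le c^2M,\qquad c^2=(C-1)\frac{\rho}{1-\rho}.$$

By (3) and the Cauchy–Schwarz inequality,

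$$\mathbb E_q[wr\,\partial_\xi u]=\sum_x\xi(x)\delta_1(x)\le c\sqrt M\,\Big\{\sum_x\xi(x)^2/p'(x)\Big\}^{1/2}.$$

Let $\Pi$ be the orthogonal projection onto $\mathcal L$ in $L^2(q)$. The choice $r=w^{-1}(I-\Pi)\partial_\xi u$ satisfies $\mathbb E_q[wGr]=0$. It makes both the left side and $M$ equal to $\|(I-\Pi)\partial_\xi u\|_{L^2(q)}^2$. Hence

$$\|(I-\Pi)\partial_\xi u\|_{L^2(q)}\le c\,\Big\{\sum_x\xi(x)^2/p'(x)\Big\}^{1/2}.$$

The projection $\Pi$ is the same along the whole path, and $u=0$ at its start. Integration gives $s\le cD$, which is (5).

**Consequences.** Validity forces $s=0$ everywhere, so the rule is entropy balancing. Conversely, entropy balancing has $\ell=1$ and $\dot w\in w\mathcal L$, so it meets the exactness criterion. If the rule depends only on $(p,q)$ and $s>0$ somewhere, keep the path fixed and let $\rho\to0$. Then $C\to\infty$, and the infimum of (2) is zero.

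**Sharpness.** For poststratification, $w=p/q$, equation (3) gives $\delta_1=r$, $\delta_0=-wr$, and $\delta_\rho=0$. With $W=\mathbb E_0[w^2(R-r)^2]/(1-\rho)$,

$$V_{SP}=\frac{\operatorname{Var}_1(R-r)}\rho+W,\qquad V_{\rm res}=\frac{\operatorname{Var}_1(R)}\rho+\frac{\mathbb E_p[wr^2]}{1-\rho}+W.$$

For any $t>0$ we have $\operatorname{Var}_1(R-r)\le(1+1/t)\{\operatorname{Var}_1(R)+t\,\mathbb E_p[r^2]\}$. Let $w_{\min}$ be the smallest weight along the path, and take $t=w_{\min}\rho/(1-\rho)$. This gives

$$C\le1+\frac{1-\rho}{\rho\,w_{\min}}.$$

Now let $p=q(1+\varepsilon g)$, where $g$ is a unit vector in $L^2(q)$ orthogonal to $\mathcal L$, and use the straight path. As $\varepsilon\downarrow0$, we have $w_{\min}\to1$, $s/\varepsilon\to1$, and $D/\varepsilon\to1$. Both sides of (5) therefore tend to $1/\rho$. $\square$

## A3 Proofs for rules that need not balance

### A3.1 Proof of Theorem 2

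Statement 2 implies statement 1 trivially.

Suppose statement 3 holds. Then $a_\kappa/w$ is proportional to $a_\kappa^\kappa\in\mathcal L$, and $a_\kappa$ balances, so the implied weights are $a=a_\kappa$. Differentiating $B_\kappa(a)\in\mathcal L$ in any direction gives $\dot a\in w\mathcal L$. Thus $\ell\dot w=\dot a-w\dot\ell\in w\mathcal L$, and the exactness criterion gives statement 2.

It remains to derive statement 3 from statement 1. Orthogonality below refers to the inner product $\mathbb E_q[wgh]$ of functions $g$ and $h$. In Steps 1–3 we fix $(\rho,q)$.

**Step 1: Validity restricts the derivative.** Let $r$ be orthogonal to $\mathcal L$ and satisfy $\mathbb E_p[r]=0$. Set $Y(0)=r(X)$ and $Y(1)=-K\delta_1(X)$. Since $\mathbb E_q[wr]=\mathbb E_q[ar]=\mathbb E_p[r]=0$, both estimators are consistent for the PATT. By (4),

$$V_{SP}-V_{\rm res}=(2K+1)\,\mathbb E_p[\delta_1^2]/\rho+\text{terms free of }K.$$

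Statement 1 forces $\delta_1=0$. By (3), $\ell\,\partial_\xi u$ is then orthogonal to every such $r$. The condition $\mathbb E_p[r]=0$ is orthogonality to $p/(qw)$, so

$$\ell\,\partial_\xi u\in\mathcal L+\mathbb R\,\frac{p}{qw}\qquad\text{for all }p\text{ and }\xi. \tag{A5}$$

**Step 2: The extra direction in (A5) cannot occur.** Suppose $\ell\,\partial_\eta u\notin\mathcal L$ at some point $p_0$, for some $\eta$. Then $p/(qw)\notin\mathcal L$ near $p_0$. There we can write, uniquely,

$$\partial_\xi u=\frac{\theta(\xi)}{\ell}+\alpha(\xi)\frac{p}{qa},\qquad \theta(\xi)\in\mathcal L,\quad\alpha(\xi)\in\mathbb R.$$

Both $\theta$ and $\alpha$ are linear in $\xi$ and continuously differentiable in $p$, and $\alpha(\eta)\ne0$ at $p_0$.

Let $\mathcal K$ consist of the directions with $\theta(\xi)=0$, $\alpha(\xi)=0$, and $\partial_\xi\ell=0$ at $p_0$. These are at most $2d+3$ linear conditions, so

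$$\dim\mathcal K\ge N-1-(2d+3)\ge d+3.$$

For $\xi\in\mathcal K$ we also have $\partial_\xi a=0$ at $p_0$. At that point,

$$\partial_\eta\partial_\xi u=\frac{\partial_\eta\theta(\xi)}{\ell}+\partial_\eta\alpha(\xi)\frac p{qa},\qquad
\partial_\xi\partial_\eta u=\frac{\partial_\xi\theta(\eta)}{\ell}+\partial_\xi\alpha(\eta)\frac p{qa}+\alpha(\eta)\frac{\xi}{qa}.$$

Equating these and multiplying by $qa$ shows that $\xi\in qw\mathcal L+\mathbb Rp_0$. This space has dimension at most $d+2$, a contradiction. Hence $\ell\,\partial_\xi u\in\mathcal L$ everywhere, and

$$\omega(\xi):=\ell\,\partial_\xi\log a=\ell\,\partial_\xi u+\partial_\xi\ell\in\mathcal L. \tag{A6}$$

**Step 3: Integrability forces a power.** Differentiating $\mathbb E_q[aG]=\mathbb E_p[G]$ gives

$$\mathbb E_q[wG\,\omega(\xi)]=\sum_x\xi(x)G(x).$$

Choose $\xi_1,\dots,\xi_d$ so that the right side is the unit vector of the $j$th feature, and put $\omega_j=\omega(\xi_j)$. Since $\mathbb E_q[wG\ell]$ has intercept component one, the functions $\ell,\omega_1,\dots,\omega_d$ form a basis of $\mathcal L$.

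Equality of the mixed partial derivatives of $\log a$ reads

$$\omega(\xi)\,\partial_\eta\ell-\omega(\eta)\,\partial_\xi\ell=\ell\,\{\partial_\eta\omega(\xi)-\partial_\xi\omega(\eta)\}.$$

Every factor lies in $\mathcal L$. By Assumption 2, at each $p$ this is an identity of polynomials in the indeterminates $\ell,\omega_1,\dots,\omega_d$. Set the indeterminate $\ell$ to zero, and mark the resulting linear forms with a bar:

$$\overline{\omega(\xi)}\;\overline{\partial_\eta\ell}=\overline{\omega(\eta)}\;\overline{\partial_\xi\ell}.$$

For $(\xi,\eta)=(\xi_1,\xi_2)$, this shows that $\omega_1$ divides $\overline{\partial_{\xi_1}\ell}$. Thus $\overline{\partial_{\xi_1}\ell}=\kappa\omega_1$ for a scalar $\kappa$. Taking $\xi=\xi_1$ and arbitrary $\eta$ then gives $\overline{\partial_\eta\ell}=\kappa\,\overline{\omega(\eta)}$. Equivalently,

$$\partial_\eta\log\ell-\kappa\,\partial_\eta\log a\quad\text{is constant on }\mathcal X\text{ for every }\eta. \tag{A7}$$

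The scalar $\kappa$ is a coordinate of $\partial_{\xi_1}\ell$ in our basis, so it is continuously differentiable in $(\rho,p,q)$.

Differentiate (A7) in direction $\xi$, exchange $\xi$ and $\eta$, and subtract. The second derivatives cancel, leaving

$$(\partial_\eta\kappa)\,\omega(\xi)-(\partial_\xi\kappa)\,\omega(\eta)\in\mathbb R\,\ell.$$

The pair $(\xi_1,\xi_2)$ gives $\partial_{\xi_1}\kappa=0$. The pair $(\xi_1,\eta)$ then gives $\partial_\eta\kappa=0$ for every $\eta$. So $\kappa$ is constant on the connected slice.

At $p=q$ we have $\ell=a=1$. Integrating (A7) therefore shows that $\ell$ is proportional to $a^\kappa$. If $\kappa\ne0$, this gives $B_\kappa(a)\in\mathcal L$. If $\kappa=0$, then $\ell$ is constant on $\mathcal X$, and integrating (A6) gives $\log a\in\mathcal L$. In both cases $a=a_\kappa$, and $w=a/\ell$ is the power rule of order $\kappa=\kappa(\rho,q)$.

**Step 4: The order is constant.** Write the derivative of $\kappa$ as $\kappa_\rho\dot\rho+\sum_xk(x)\dot q(x)$, with $\mathbb E_q[k]=0$. Suppose $(\kappa_\rho,k)\ne0$ at some $(\rho,q)$.

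The weights $a_\kappa$ are smooth in $(\kappa,p,q)$ by the implicit function theorem. Variation at fixed $\kappa$ contributes nothing to (3), as shown at the start of the proof. Also $\mathbb E_q[\ell r\dot w]=\mathbb E_q[r\dot a]$. With $J=\mathbb E_q[r\,\partial_\kappa a_\kappa]$, we thus have $\delta_1=0$, $\delta_0=Jk$, and $\delta_\rho=J\kappa_\rho$. By (4),

$$V_{SP}-V_{\rm res}=J^2\left\{\rho(1-\rho)\kappa_\rho^2+\frac{\mathbb E_q[k^2]}{1-\rho}\right\}+\frac{2J\,\mathbb E_q[wr\,\ell k]}{1-\rho}. \tag{A8}$$

Take a nonzero $h\in\mathcal L$ with $\mathbb E_q[h]=0$. For small $\varepsilon$, define $a$ by $B_\kappa(a)=\varepsilon h+c(\varepsilon)$, where the constant $c(\varepsilon)=O(\varepsilon^2)$ makes $\mathbb E_q[a]=1$. Put $p=qa$. This point lies in the slice for small $\varepsilon$, and its Cressie–Read weights are $a$.

At this $p$, every $r$ orthogonal to $\mathcal L$ has $\mathbb E_p[r]=0$. Statement 1 therefore applies to $Y(0)=r(X)$ and $Y(1)=0$. If $r$ is also orthogonal to $\ell k$, then (A8) forces $J=0$. Hence

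$$w^{-1}\partial_\kappa a_\kappa\in\mathcal L+\mathbb R\,\ell k.$$

Differentiating $B_\kappa(a_\kappa)\in\mathcal L$ in $\kappa$, at fixed $(p,q)$, gives $a^{\kappa-1}\partial_\kappa a_\kappa+(\partial_\kappa B_\kappa)(a)\in\mathcal L$. Moreover,

$$(\partial_\kappa B_\kappa)(a)=\int_0^{\log a}t\exp(\kappa t)\,dt=\tfrac12\varepsilon^2h^2+O(\varepsilon^3).$$

Writing $[\cdot]$ for the class of a function modulo $\mathcal L$, we conclude that

$$[h^2]+O(\varepsilon)\in\mathbb R\,[\ell k],\qquad \ell\propto1+\kappa\varepsilon h+\kappa c(\varepsilon).$$

There are two cases.

- If $[k]\ne0$, letting $\varepsilon\to0$ gives $[h^2]\in\mathbb R[k]$ for every centered $h\in\mathcal L$. But by Assumption 2, two linearly independent choices of $h$ have linearly independent classes $[h^2]$.
- If $k\in\mathcal L$, then $[\ell k]\in\mathbb R[hk]$, so $h(h-tk)\in\mathcal L$ for some scalar $t$. Since $d\ge2$, we can choose $h\notin\mathbb Rk$. Both factors are then centered and nonzero, hence nonconstant. By Assumption 2, their product is not in $\mathcal L$.

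Both cases are contradictory. So $\kappa$ has zero derivative on the connected set $(0,1)\times\Delta$ and is constant. $\square$

### A3.2 Proof of the Proposition

Let $g=\operatorname{logit}H$, so that $u=g(G^\top\lambda)$ up to a constant. Correct specification gives $w=p/q$ and $\ell=1$. If $g$ is affine, then $\dot u\in\mathcal L$ and the exactness criterion applies.

Otherwise choose $t_0,t_1$ with $g'(t_0)\ne g'(t_1)$. Use features $(U,S)$, with $U$ binary and $S$ an independent fair sign, and let $e=H(t_U)$. The population score equation is

$$\sum_x\{\rho p(1-H)-(1-\rho)qH\}\,g'\,G=0,$$

where $H$ and $g'$ are evaluated at $G^\top\lambda$. The braces vanish pointwise at the truth. Differentiating in direction $\xi=pS$ therefore gives

$$\mathbb E[H'g'GG^\top]\,\partial_\xi\lambda=\rho\,\mathbb E_p[(1-e)g'SG].$$

By symmetry in $S$, only the coefficient on $S$ moves, at some rate $c>0$. Hence $\partial_\xi u=c\,g'(t_U)S$ up to a constant.

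Set $Y(0)=r=S(U-\mathbb E_p[U])$, which is orthogonal to $\mathcal L$. Then

$$\mathbb E_q[wr\,\partial_\xi u]=c\operatorname{Cov}_p\{U,g'(t_U)\}\ne0,$$

so $\delta_1\ne0$. As in Step 1, taking $Y(1)=-K\delta_1(X)$ with $K$ large gives $V_{SP}>V_{\rm res}$. $\square$

## A4 Proof of Theorem 3

The counterexamples in A4.2 and A4.3 use a stratum variable $U$ and a fair sign $S$ independent of treatment and the other covariates. The features span all functions of $U$. Any positive balancing weights that depend only on $U$ then satisfy $f'(w)\in\mathcal L$, so they are the solution for every penalty.

Suppose stratum $j$ has probability $\pi_j$ and weight $t_j$ in the arm under consideration. For a function $g$ on the strata, write $\langle g\rangle_t$, $\langle g\rangle_{t^2}$, and $\langle g\rangle_v$ for its averages with probabilities proportional to $\pi_jt_j$, $\pi_jt_j^2$, and $\pi_jv(t_j)$.

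### A4.1 Model-based estimands

By (A2), $V_{MB}=\sum_z\mathbb E_z[w_z^2\operatorname{Var}(Y\mid X,Z)]/\rho_z$. This is at most (A4), because a conditional variance is at most the conditional mean square about any function of $X$. The ATT follows in the same way from (A3), with $w_1=1$.

### A4.2 Design-based SATE

**Sufficiency.** By (A2),

$$V_{DB}=\mathbb E[e(1-e)(\zeta_1+\zeta_0)^2]=\mathbb E[e\zeta_1^2+(1-e)\zeta_0^2]-\mathbb E[\{e\zeta_1-(1-e)\zeta_0\}^2]\le\sum_z\frac{\mathbb E_z[w_z^2\tilde R_z^2]}{\rho_z}.$$

Let $v(t)=c_1t+c_2t^2$. If $c_2=0$, then $\tilde R_z=R_z$. If $c_2>0$, optimality of $\tilde m_z$ and then of $m_z$ gives

$$c_2\,\mathbb E_z[w_z^2(\tilde R_z^2-R_z^2)]\le c_1\,\mathbb E_z[w_z(R_z^2-\tilde R_z^2)]\le0.$$

In both cases $V_{DB}\le V_{HC}$.

**Necessity.** Let $t_1=1/2$, $t_2=2$, and let $t_3>0$ be arbitrary. Choose positive probabilities $\pi_j$ with $\sum_j\pi_jt_j=1$. Set $\Pr(U=j)=\pi_jt_j$ and $e=\rho/t_U$, where $\rho<\min_jt_j$. The features are two stratum indicators and $S$.

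The treated strata have distribution $\pi$. The weights are $w_1=t_U$ and $w_0=(1-\rho)/(1-e)$, which are the true inverse probability weights. Set $Y(0)=Y(1)=Sg(U)$, and use finite populations that are symmetric in $S$. The center of the normal limit and the SATE are then both zero.

By symmetry, $m_1=S\langle g\rangle_t$ and $\tilde m_1=S\langle g\rangle_v$. As $\rho\to0$, the control quantities stay bounded, and

$$\rho V_{DB}\to\sum_j\pi_jt_j^2(g_j-\langle g\rangle_v)^2,\qquad \rho V_{HC}\to\sum_j\pi_jt_j^2(g_j-\langle g\rangle_t)^2.$$

Expanding both sums about $\langle g\rangle_{t^2}$ shows that validity requires

$$|\langle g\rangle_v-\langle g\rangle_{t^2}|\le|\langle g\rangle_t-\langle g\rangle_{t^2}|\qquad\text{for all }g\in\mathbb R^3.$$

The linear functional on the left vanishes on the kernel of the one on the right. It is therefore $\sigma$ times that functional, with $|\sigma|\le1$. Hence

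$$\langle g\rangle_v=\sigma\langle g\rangle_t+(1-\sigma)\langle g\rangle_{t^2}\qquad\text{for all }g.$$

This says that $v(t_j)=c_1t_j+c_2t_j^2$ for $j=1,2,3$, with $c_2\ge0$. The equations at $1/2$ and $2$ determine $(c_1,c_2)$, so these constants do not depend on $t_3$. The formula thus holds on all of $(0,\infty)$. Positivity of $v$ near zero gives $c_1\ge0$.

### A4.3 Superpopulation estimands

**Sufficiency.** For entropy, $\tilde m_z=m_z$ and $\mathbb E_z[w_zR_zG]=0$. The terms of (A2) are then uncorrelated, and $V_{SP}=V_{HC}+\operatorname{Var}(m_1-m_0)=V_{\rm res}$. The PATT is covered by Theorem 1.

For necessity, suppose $v(t)/t$ is not constant. By continuity, there are $t_0<1<t_1$ at which its values differ. Let $U$ be binary, and choose $\pi$ with $\pi_0t_0+\pi_1t_1=1$. Then

$$b=\langle U\rangle_v-\langle U\rangle_t\ne0.$$

**Necessity for the PATT.** Give $U$ probabilities $\pi_j$ among controls and $\pi_jt_j$ among the treated, and use features $(U,S)$. The weights $t_U$ equal $p/q$. Set $Y(0)=S(U-\langle U\rangle_t)$ and $Y(1)=0$. Then $m_0=0$ and $\tilde m_0=bS$. By (A3) and (4),

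$$V_{SP}\ge b^2/\rho,\qquad V_{\rm res}=\mathbb E_0[t_U^2Y^2]/(1-\rho).$$

Their ratio diverges as $\rho\to0$, so the infimum of coverage is zero.

**Necessity for the PATE.** Add a covariate $B\in\{1,2\}$, and use features $(U,T)$ with $T=SB$. Give $U$ probabilities $\pi_j$ among the treated and $\pi_jt_j$ in the population. In both distributions let $B$ be independent of $U$ and have full support, with $\mathbb E_1[B^2]\ne\mathbb E[B^2]$. These distributions are compatible with $0<e<1$ for small $\rho$. Both arms are balanced by weights that depend only on $U$, and $w_1=t_U$.

Set $Y(0)=0$ and $Y(1)=T(K+U)$. By symmetry, the PATE and the limit of the estimate are both zero. The fits are $m_1=(K+\langle U\rangle_t)T$ and $\tilde m_1=(K+\langle U\rangle_v)T$, so

$$\psi=\frac Z\rho\,t_UT\,(U-\langle U\rangle_v)+(K+\langle U\rangle_v)T.$$

Up to terms free of $K$,

$$V_{SP}=(K+\langle U\rangle_v)^2\,\mathbb E[B^2]-2Kb\,\mathbb E_1[B^2],\qquad V_{\rm res}=(K+\langle U\rangle_t)^2\,\mathbb E[B^2].$$

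Their difference is $2Kb\,(\mathbb E[B^2]-\mathbb E_1[B^2])$ plus a constant. It is positive for a suitable $K$.

### A4.4 Design-based SATT

Let $X=\phi=S$, with half of the finite population at each sign. Let $e=\rho$ be constant, $Y(0)=0$, and $Y(1)=S$. The SATT is zero by symmetry. For any weights the regression fits perfectly, so the HC0 variance is zero. However, $\hat\tau$ is the treated mean of $S$, and

$$\sqrt n\,\hat\tau\ \xrightarrow{d}\ \mathcal N\big(0,(1-\rho)/\rho\big).$$

Coverage therefore tends to zero for every penalty. $\square$
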